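\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{The Weiss condition and optimal output norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haak proved that the Weiss condition is equivalent to $L^{2,\infty}$--admissibility for exponentially stable analytic semigroups, and asked whether analyticity is needed on Hilbert spaces. We show that it cannot be dropped, even for scalar output. For bounded semigroups with Hilbert state and output spaces, the Weiss condition is instead equivalent to a weak type estimate on intervals. Among rearrangement invariant spaces on $(0,1)$ with the Fatou property, the smallest in which it guarantees admissibility for all such systems is the grand Lebesgue space $L^{2)}$. For a bounded analytic semigroup on a superreflexive space, we improve $L^{2,\infty}$ to $L^{2,q}$ for some finite $q$. On Hilbert spaces one may take any $q>2$ with $\sin(\pi/q)\sup_{\la>0}\norm{\la(\la+A)^{-1}}\le1$, and this relation is sharp.
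\end{abstract}

\maketitle

\section{Introduction}

We study the output of the linear system
\[
 x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)\qquad(t>0).
\]
Throughout, $-A$ generates a bounded $C_0$--semigroup $T(\cdot)$ on a complex Banach space $X$, and $C$ maps $D(A)$, with its graph norm, boundedly into a Banach space $Y$. We ask which norms of $y$ are controlled by a bound on $C(\la+A)^{-1}$.

\begin{definition}
A \emph{function lattice} $E$ on an interval is given by a quasi-norm on the measurable functions, with the value $\infty$ allowed, that has the Fatou property:
\[
 |f|\le\liminf|f_n|\ \text{a.e.}\quad\Longrightarrow\quad\norm f_E\le\liminf\norm{f_n}_E .
\]
We call $C$ \emph{$E$--admissible} if $\bigl\|\,\norm{CT(\cdot)x}_Y\bigr\|_E\le c\norm x$ for some $c$ and all $x\in D(A)$.
\end{definition}

Let $f^*$ be the decreasing rearrangement of $|f|$. A lattice is \emph{rearrangement invariant} if $\norm f_E$ depends only on $f^*$. Examples are the Lorentz spaces, with
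\[
 \norm f_{2,q}^q=\int_0^\infty\bigl(t^{1/2}f^*(t)\bigr)^q\,\frac{\mathrm dt}t,
 \qquad \norm f_{2,\infty}=\sup_{t>0}t^{1/2}f^*(t).
\]
They increase with $q$, and $L^{2,2}=L^2$. They are taken on $\RR_+$ unless an interval is indicated. On $(0,1)$ we also use the Herz space $\cK$ and the grand Lebesgue space $L^{2)}$ of Iwaniec and Sbordone \cite{IS}, the latter in the form given in \cite{FK}. With $I_k=(2^{-k},2^{-k+1})$,
\[
 \norm f_{\cK}=\sup_{k\ge1}\norm f_{L^2(I_k)},\qquad
 \norm f_{2)}^2=\sup_{0<s<1}\frac1{\log(e/s)}\int_s^1f^*(t)^2\ud t .
\]
We write $E\hookrightarrow F$ if $\norm f_F\lesssim\norm f_E$ for all $f$.

The semigroup is bounded analytic precisely when the operators $tAT(t)$, $t>0$, are uniformly bounded. The same then holds for $(tA)^jT(t)$, for each $j$. We put
\[
 M_T=\sup_{t\ge0}\norm{T(t)},\qquad M_A=\sup_{\la>0}\norm{\la(\la+A)^{-1}}\le M_T .
\]
Section~\ref{sec:bounded} treats bounded semigroups on Hilbert spaces and answers the open problem of \cite{Haak}. Section~\ref{sec:analytic} strengthens the main theorem of \cite{Haak} for analytic semigroups on Hilbert and superreflexive spaces.

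\section{The Weiss condition and observed orbits of bounded semigroups}\label{sec:bounded}

\begin{definition}
The pair $(A,C)$ satisfies the \emph{Weiss condition} if, for some $K$,
\begin{equation}\label{eq:W}
 \norm{C(\la+A)^{-1}}\le K(\Re\la)^{-1/2},\qquad\Re\la>0 .
\end{equation}
\end{definition}

This condition is necessary for $L^2$--admissibility, and Weiss \cite{Weiss} conjectured that it is sufficient on Hilbert spaces. That is true for contraction semigroups with scalar output \cite{JP}. It is false for contraction semigroups with infinite-dimensional output \cite{JPP} and for analytic semigroups with scalar output \cite{JZ}. Haak found a substitute in the analytic case.

\begin{theorem}[{\cite[Theorem 2.3]{Haak}}]\label{thm:haak}
For an exponentially stable analytic semigroup on a Banach space, the Weiss condition, the estimate $\norm{CT(t)}\lesssim t^{-1/2}$ and $L^{2,\infty}$--admissibility are equivalent.
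\end{theorem}

The equivalence of the first two conditions also appears in \cite{BDE}. Hosfeld, Jacob and Schwenninger \cite{HJS} extended the theorem to weak Orlicz norms, again for analytic semigroups. Haak asked whether the first and third conditions remain equivalent on Hilbert spaces without analyticity. We begin with the form in which the equivalence does survive.

\begin{theorem}\label{thm:intervals}
Let $X$ and $Y$ be Hilbert spaces and let $T(\cdot)$ be bounded. The following conditions are equivalent.
\begin{enumerate}
\item The Weiss condition.
\item There is $K$ such that, for all $\tau>0$ and $x\in D(A)$,
\[
 \min_{0\le t\le\tau}\norm{CT(t)x}\le K\tau^{-1/2}\norm x .
\]
\item There is $K$ such that, for all $\tau>0$ and $x\in D(A)$,
\begin{equation}\label{eq:dyadic}
 \int_\tau^{2\tau}\norm{CT(t)x}^2\ud t\le K^2\norm x^2 .
\end{equation}
\end{enumerate}
The constants depend only on each other and on $M_T$. The implications {\rm(c)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(a)} hold for arbitrary Banach spaces.
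\end{theorem}

The implication (a)$\Rightarrow$(c) is a Plancherel argument that goes back to Zwart \cite{Zwart}; see also \cite[proof of Proposition 3.5]{Wak}. Our contribution is that the very weak condition (b) suffices. Applied to the vectors $T(s)x$, it says that every \emph{interval} contained in $\{t:\norm{CT(t)x}>\al\}$ has length $\lesssim\al^{-2}\norm x^2$. By contrast, $L^{2,\infty}$--admissibility bounds the \emph{measure} of this set.

The next result identifies all the lattice norms on $(0,1)$ that the Weiss condition controls.

\begin{theorem}\label{thm:lattice}
Let $E$ be a function lattice on $(0,1)$ and let $\eps>0$. The following assertions about systems with Hilbert spaces $X$ and $Y$ are equivalent.
\begin{enumerate}
\item The Weiss condition implies $E$--admissibility for all bounded semigroups.
\item It does so whenever $\norm{T(t)}\le e^{-t}$.
\item It does so whenever $Y=\CC$ and $\norm{T(t)}\le(1+\eps)e^{-t}$.
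\item $\cK\hookrightarrow E$.
\end{enumerate}
If $E$ is rearrangement invariant, they are also equivalent to $L^{2)}\hookrightarrow E$.
\end{theorem}

By \cite{JP}, one cannot take $\eps=0$ in (c). The function
\[
 f=2^{N/2}\sum_{k=1}^N\one_{(2^{-k},\,2^{-k}+2^{-N})}
\]
has $\norm f_\cK=1$ and $\norm f_{2,\infty}=\sqrt N$. So Haak's question has a negative answer, even for scalar output.

No other rearrangement invariant lattice on $(0,1)$ characterises the Weiss condition for exponentially stable Hilbert space systems either, since it would have to contain $L^{2)}$. Indeed, let $A\ge e$ be self-adjoint and unbounded, and let $C=(A\log A)^{1/2}$. Then \eqref{eq:W} fails, although $C$ is $L^{2)}$--admissible:
\[
 \int_s^1\norm{CT(t)x}^2\ud t\le\norm x^2\sup_{\la\ge e}e^{-2\la s}\log\la\lesssim\log(e/s)\norm x^2 .
\]

Theorem~\ref{thm:haak} in fact breaks down as soon as the bound on $tAT(t)$ is relaxed.

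\begin{theorem}\label{thm:threshold}
Let $\kappa:(0,\infty)\to[1,\infty)$ satisfy $\kappa(t)\to\infty$ as $t\to0$. There is an exponentially stable semigroup on a Hilbert space with $\norm{tAT(t)}\le\kappa(t)$ for all $t>0$, and a scalar observation operator that satisfies the Weiss condition but is not $L^{2,\infty}(0,\tau)$--admissible for any $\tau>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
Write $R_\la=(\la+A)^{-1}$ and $\la=\sigma+i\omega$. Assume (a). The Laplace transform of $tCT(t)x$ is $CR_\la^2x$. Two applications of Plancherel's theorem give
\[
 \int_0^\infty t^2e^{-2\sigma t}\norm{CT(t)x}^2\ud t
 \le\frac{K^2}\sigma\int_0^\infty e^{-2\sigma t}\norm{T(t)x}^2\ud t
 \le\frac{K^2M_T^2}{2\sigma^2}\norm x^2 .
\]
Taking $\sigma=1/\tau$ yields (c). Clearly (c) implies (b).

Assume (b) and $C\ne0$. Fix $\omega$ and put $w(\sigma)=\norm{CR_{\sigma+i\omega}}$. This function is positive, continuous and bounded near infinity. For $x\in X$ and $z=R_\la^2x$ we have $\norm z\le M_T\sigma^{-2}\norm x$ and
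\[
 Cz=e^{-\la t}CT(t)z+\int_0^te^{-\la s}CR_\la T(s)x\ud s .
\]
Choosing $t\in[0,\tau]$ by (b), we get $\norm{CR_\la^2}\le KM_T\tau^{-1/2}\sigma^{-2}+M_T\tau w(\sigma)$. With $\tau=\sigma^{-4/3}w(\sigma)^{-2/3}$ and $c=M_T(K+1)$, this reads
\[
 \norm{CR_\la^2}\le c\,\sigma^{-4/3}w(\sigma)^{1/3}.
\]
As $\rho\to\infty$, $R_{\rho+i\omega}x\to0$ in the graph norm. Hence $CR_\la x=\int_\sigma^\infty CR_{\rho+i\omega}^2x\ud\rho$, and
\[
 w(\sigma)\le\Phi(\sigma):=c\int_\sigma^\infty\rho^{-4/3}w(\rho)^{1/3}\ud\rho<\infty .
\]
It follows that $-(\Phi^{2/3})'\le\frac23c\,\sigma^{-4/3}$. Since $\Phi$ vanishes at infinity, integration gives $w(\sigma)\le(2c)^{3/2}\sigma^{-1/2}$, uniformly in $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
By \eqref{eq:dyadic}, (d) implies (a), and (a) contains (b) and (c). Suppose that (d) fails. We show that (b) and (c) fail.

\emph{Reduction.} Call $f\ge0$ \emph{elementary} if $\norm f_\cK\le1$ and, for some $\delta=2^{-N}$,
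\begin{itemize}
\item $f$ takes a constant value $f_j$ on each interval $((j-1)\delta,j\delta)$;
\item $f$ vanishes outside $\bigcup_{k\in F}I_k$, where $F\subset\{1,\dots,N-1\}$ and distinct elements of $F$ differ by at least $5$.
\end{itemize}
Every nonnegative function in the unit ball of $\cK$ is the a.e.\ limit of its dyadic averages, truncated near $0$. Each of these is a sum of five elementary functions. By the Fatou property, $\norm f_E$ is therefore unbounded on the elementary functions.

It suffices to attach to each elementary $f$ a system of the required class that satisfies \eqref{eq:dyadic} with $K$ independent of $f$, and whose $E$--admissibility constant is $\gtrsim\norm f_E$. Indeed, we can then choose systems $(A_n,C_n)$ with a common output space, uniformly bounded Weiss constants and admissibility constants at least $4^n$. On the Hilbert sum of the state spaces put
\begin{equation}\label{eq:sum}
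 A=\bigoplus_nA_n,\qquad C(x_n)_n=\sum_n2^{-n}C_nx_n .
\end{equation}
Then $C$ is bounded on $D(A)$ and satisfies \eqref{eq:W}, but is not $E$--admissible.

\emph{Contractions.} Let $X=Y=L^2(\RR_+)$, let $T(t)$ be $e^{-t}$ times the right shift, and let $Ch=fh$, with $f$ extended by zero. Then
\[
 \norm{CT(t)h}^2=e^{-2t}\int_0^\infty f(s+t)^2|h(s)|^2\ud s .
\]
The interval $(s+\tau,s+2\tau)$ meets at most two of the $I_k$, so \eqref{eq:dyadic} holds with $K^2=2$. If $h_n\in D(A)$ are unit vectors supported in $(0,1/n)$, then $\norm{CT(t)h_n}\to e^{-t}f(t)$ a.e. So the admissibility constant is at least $\norm f_E/e$, and (b) fails.

\emph{Scalar output.} We use the lacunary coupling of two shifts due to Foguel \cite{Foguel} and Packel \cite{Packel}, and insert a convolution operator at each scale. These operators come from the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}: for each $a\in\ell^2(\ZZ)$ there is a continuous function $G$ on the circle with $|\widehat G(j)|\ge|a_j|$ for all $j$ and $\norm G_\infty\le c\norm a_2$, where $c$ is absolute.

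For $k\in F$ let $b_k=2^{-k}$ and $n_k=b_k/\delta$, an even integer. Apply the theorem to $(\delta^{1/2}f_j)_{n_k<j\le2n_k}$, whose norm is at most $1$. Convolve $G$ with the modulated de la Vall\'ee Poussin kernel whose Fourier coefficients equal $1$ on $[n_k,2n_k]$ and vanish outside $(n_k/2,5n_k/2)$. Let $a_{k,j}$ be the coefficients of the resulting polynomial, and put
\[
 S_kh(s)=\sum_ja_{k,j}\,h(s-j\delta).
\]
Then $\norm{S_k}\le c_0:=3c$ on $L^2(\RR)$, and only shifts $j\delta\in(b_k/2,5b_k/2)$ occur. For $h\in L^2(\RR_-)$, extended by zero, define
\[
 \Gamma h=\sum_{k\in F}\one_{(b_k/4,\infty)}S_kh\in L^2(\RR_+).
\]
The $k$-th term is supported in $[b_k/4,5b_k/2]$, and an interval $(\tau,2\tau)$ meets at most one of these sets. Hence
\begin{equation}\label{eq:Gamma}
 \norm{\Gamma h}_{L^2(\tau,2\tau)}\le c_0\norm h,\qquad
 |\Gamma h_0|\ge f\quad\text{for }h_0=\delta^{-1/2}\one_{(-\delta,0)} .
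\end{equation}

Let $L_t\phi=\phi(\cdot+t)$ be the left shift, a contraction on both $L^2(\RR_+)$ and $L^2(\RR_-)$. For $s>0$,
\[
 (L_t\Gamma h-\Gamma L_th)(s)=\sum_{k\in F}\one_{(b_k/4-t,\,b_k/4]}(s)\,(S_kh)(s+t).
\]
The terms with $b_k\le2t/5$ vanish, and at most one term has $2t/5<b_k<8t$. If $b_k\ge8t$, the $k$-th term vanishes outside $(b_k/8,b_k/4]$ and depends only on the restriction of $h$ to $(-9b_k/4,-b_k/8)$. Both families of intervals are pairwise disjoint as $k$ runs through $F$. Therefore
\begin{equation}\label{eq:comm}
 \norm{L_t\Gamma-\Gamma L_t}\le2c_0 .
\end{equation}

Equip $X=L^2(\RR_+)\oplus L^2(\RR_-)$ with the equivalent Hilbert norm
\[
 \norm{(y,h)}^2=\norm{y-\Gamma h}^2+(2c_0/\eps)^2\norm h^2 ,
\]
and set $T(t)(y,h)=e^{-t}(L_ty,L_th)$ and $C(y,h)=y(0)$. Since
\[
 L_ty-\Gamma L_th=L_t(y-\Gamma h)+(L_t\Gamma-\Gamma L_t)h,
\]
\eqref{eq:comm} gives $\norm{T(t)}\le(1+\eps)e^{-t}$. The output is $e^{-t}y(t)$, so \eqref{eq:Gamma} gives \eqref{eq:dyadic} with $K=1+\eps$. Finally, $(\Gamma h_0,h_0)$ has norm $2c_0/\eps$. Approximate it by elements of $D(A)$ whose first components converge a.e. By \eqref{eq:Gamma} and the Fatou property, the admissibility constant is at least $\eps\norm f_E/(2ec_0)$. So (c) fails.

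\emph{Rearrangement invariant lattices.} We have
\[
 \int_s^1f^*(t)^2\ud t\le\int_s^1|f(t)|^2\ud t\lesssim\log(e/s)\norm f_\cK^2,
\]
so $\cK\hookrightarrow L^{2)}$. Conversely, let $E$ be rearrangement invariant with $\cK\hookrightarrow E$, and let $f=f^*$ satisfy $\norm f_{2)}\le1$. Put $s_0=1$, and let $s_{k+1}$ be the least $s\ge s_k/2$ with $\int_s^{s_k}f^2\le1$. Each step either halves $s_k$ or covers an interval on which $f^2$ has integral $1$. Thus
\[
 k\le\log_2(1/s_k)+\log(e/s_k)\le1+2\log_2(1/s_k).
\]
So the intervals $P_k=(s_{k+1},s_k)$ exhaust $(0,1)$, and $|P_k|\le s_k/2\le2^{-(k+1)/2}$. For $m\ge1$, each of $P_{2m-1}$ and $P_{2m}$ can be translated into $I_m$. Hence each of
\[
 f\one_{P_0},\qquad\sum_{m\ge1}f\one_{P_{2m-1}},\qquad\sum_{m\ge1}f\one_{P_{2m}}
\]
is equimeasurable with an element of the unit ball of $\cK$. This gives $\norm f_E\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
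By Theorem~\ref{thm:lattice} there is a scalar system $(A,C)$ with $\norm{T(t)}\le2e^{-t}$ that satisfies \eqref{eq:W} and is not $L^{2,\infty}(0,1)$--admissible. For $m\ge1$ consider the bounded operators
\[
 A_m=mA(m+A)^{-1},\qquad C_m=mC(m+A)^{-1}.
\]
The usual estimate for Yosida approximants gives $\norm{e^{-tA_m}}\le2e^{-t/2}$. With $\mu=m\la/(m+\la)$,
\[
 C_m(\la+A_m)^{-1}=\frac m{m+\la}\,C(\mu+A)^{-1},\qquad
 \Re\mu\ge\frac{m^2\Re\la}{|m+\la|^2}.
\]
So $(A_m,C_m)$ satisfies \eqref{eq:W} with the same $K$. For $x\in D(A)$ we have $C_me^{-tA_m}x\to CT(t)x$ pointwise. By the Fatou property we can choose $m_n$ so that $(A_{m_n},C_{m_n})$ has $L^{2,\infty}(0,1)$--admissibility constant at least $4^n$.

The function $\phi_n(t)=\norm{tA_{m_n}e^{-tA_{m_n}}}$ is bounded and vanishes at infinity. Hence there is $r_n\ge n$ with $\phi_n(r_nt)\le\kappa(t)$ for all $t>0$. Passing to $(r_nA_{m_n},r_n^{1/2}C_{m_n})$ preserves the Weiss constant, and the $L^{2,\infty}(0,1/r_n)$--admissibility constant of the new system is at least $4^n$. The sum \eqref{eq:sum} of these systems has the required properties.
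\end{proof}

\section{The Weiss condition and Lorentz norms for analytic semigroups}\label{sec:analytic}

For bounded analytic semigroups, Le Merdy \cite{LeM} showed that the Weiss condition implies $L^2$--admissibility when $A^{1/2}$ is $L^2$--admissible. On Hilbert spaces this covers the contractive case $M_A=1$. Theorem~\ref{thm:haak} needs no such assumption but gives only $L^{2,\infty}$. The next theorem fills the range between these two results.

\begin{theorem}\label{thm:lorentz}
Let $T(\cdot)$ be a bounded analytic semigroup, let $Y$ be a Banach space and let $2<q<\infty$. Suppose that either
\begin{itemize}
\item[(i)] $X$ is a Hilbert space and $M_A\sin(\pi/q)\le1$, or
\item[(ii)] $X$ is superreflexive and $q\ge q_0$, for a finite $q_0$ depending only on $X$ and $M_A$.
\end{itemize}
Then the following conditions are equivalent.
\begin{enumerate}
\item The Weiss condition.
\item There is $K$ such that, for all $x\in X$,
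\[
 \int_0^\infty\Bigl(t^{1/2}\sup_{s\ge t}\norm{CT(s)x}\Bigr)^q\,\frac{\mathrm dt}t\le K^q\norm x^q .
\]
\item $C$ is $L^{2,q}$--admissible.
\end{enumerate}
\end{theorem}

The relation in (i) cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $2<q<\infty$. There is an analytic semigroup on a Hilbert space with $\norm{T(t)}\le e^{-t}/\sin(\pi/q)$, and a scalar observation operator that satisfies the Weiss condition but is not $L^{2,r}(0,\tau)$--admissible for any $r<q$ and $\tau>0$.
\end{theorem}

The optimality theorem \cite[Theorem 2.4]{Haak} is worded as if one system failed for every finite $q$, whereas its proof builds a different system for each $q$. Theorem~\ref{thm:lorentz} shows that this dependence on $q$ is unavoidable.

Both theorems reflect the behaviour of Schauder bases. McCarthy and Schwartz \cite{MS} for Hilbert spaces, and Gurarii and Gurarii \cite{GG} and James \cite{James} more generally, found that a bound on the basis constant forces nontrivial $\ell^p$ estimates. We need such an estimate with the exact exponent, and for resolvents in place of projections. The proof tests against power functions, the classical near-extremals for the Riesz projection \cite{GK}.

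\begin{lemma}\label{lem:key}
Let $2<q<\infty$ and $M=1/\sin(\pi/q)$. Let $(V_n)_{n\in\ZZ}$ be commuting operators on a Hilbert space $X$ with $\norm{V_n}\le M$. Suppose that $\Delta_k=V_k-V_{k+1}$ satisfies
\begin{equation}\label{eq:off}
 \norm{(1-V_n)\Delta_k}\le B2^{n-k}\quad(n\le k),\qquad
 \norm{V_n\Delta_k}\le B2^{k-n}\quad(n\ge k).
\end{equation}
Then, with a constant depending only on $q$ and $B$,
\begin{equation}\label{eq:LP}
 \sum_{k\in\ZZ}\norm{\Delta_k^2x}^q\lesssim\norm x^q,\qquad x\in X .
\end{equation}
\end{lemma}

\begin{proof}
Put $\al=1/q$ and $1/p=1-\al$. Fix $N$, and let $\Lambda<\infty$ be the best constant in
\[
 \Bigl\|\sum_k\Delta_k^2x_k\Bigr\|\le\Lambda\Bigl(\sum_k\norm{x_k}^p\Bigr)^{1/p}
\]
for sequences supported in $|k|\le N$. The hypotheses pass to adjoints, so by duality it suffices to bound $\Lambda$. Implied constants depend only on $q$ and $B$.

\emph{Step 1: a test function.} Take such a sequence with $\sum\norm{x_k}^p=1$, and put $\delta_n=\sum_k2^{-|n-k|/2}\norm{x_k}^p$ for $n\in\ZZ$. Then
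\[
 \norm{x_k}\le\delta_k^{1-\al},\qquad0<\delta_n\le2^{|n-k|/2}\delta_k,\qquad
 L:=\sum_n\delta_n=3+2\sqrt2 .
\]
The intervals $J_n=[a_n,a_{n+1})$, with $a_n=\sum_{m<n}\delta_m$, partition $(0,L)$. Let $\chi_k=\delta_k^{-1}\one_{J_k}$ and $g=\sum_k\chi_k\Delta_k^2x_k$. For measurable $\theta:\RR\to[0,1]$, the numbers $\theta_k=\int\theta\chi_k$ satisfy $\sum\theta_k^p\norm{x_k}^p\le\min\{1,\int\theta\}$. Hence
\begin{equation}\label{eq:theta}
 \Bigl\|\int\theta g\Bigr\|\le\Lambda\min\Bigl\{1,\Bigl(\int\theta\Bigr)^{1-\al}\Bigr\}.
\end{equation}
Define
\[
 u(t)=\int_{-\infty}^t(t-s)^{\al-1}g(s)\ud s,\qquad
 v(t)=\int_t^\infty(s-t)^{\al-1}g(s)\ud s ,
\]
and $z=v-\cos(\pi\al)u$. These functions are continuous, and lie in $L^2(\RR;X)$ because $\al<1/2$. The Fourier transforms of $u$ and $v$ are $\Gamma(\al)|\xi|^{-\al}e^{\mp i\pi\al\operatorname{sgn}(\xi)/2}\widehat g(\xi)$. Since $|1-\cos(\pi\al)e^{\pm i\pi\al}|=\sin(\pi\al)$, Plancherel's theorem gives
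\begin{equation}\label{eq:equal}
 M\norm z_{L^2}=\norm v_{L^2}.
\end{equation}

\emph{Step 2: oscillation.} We claim that $u$ and $v$ have oscillation $\lesssim1+\Lambda$ on each $\overline{J_n}$. By symmetry it suffices to treat $u$. On $J_{n-1}\cup J_n$ we have $\norm{g(s)}\lesssim\delta_n^{-\al}$, so this part of $g$ contributes $O(1)$ to $u$ on $\overline{J_n}$. The remaining part is $u_1(t)=\int_{-\infty}^a(t-s)^{\al-1}g(s)\ud s$, where $a=a_{n-1}$. Apply \eqref{eq:theta} to
\[
 \theta(s)=\Bigl(\frac{t-a}{t-s}\Bigr)^{2-\al}\one_{(-\infty,a)}(s),
\]
whose integral is at most $2(t-a)$. This gives $\norm{u_1'(t)}\le2\Lambda/(t-a)\le4\Lambda/\delta_n$ on $\overline{J_n}$, and the claim follows.

Call $\rho:\RR\to X$ a \emph{$k$-molecule} if $\rho$ vanishes outside $(0,L)$, $\int\rho=0$, and $\norm{\rho(t)}\lesssim2^{-|n-k|}$ on each $J_n$. Subtracting the constants $u(a_k)$ and $v(a_k)$, we obtain for the inner products in $L^2(\RR;X)$
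\begin{equation}\label{eq:mol}
 |\langle u,\rho\rangle|+|\langle v,\rho\rangle|
 \lesssim(1+\Lambda)\sum_n(1+|n-k|)2^{-|n-k|}\delta_n\lesssim(1+\Lambda)\delta_k .
\end{equation}

\emph{Step 3: correction of the error.} Let $V(t)=V_n$ on $J_n$, $V(t)=1$ for $t\le0$, and $V(t)=0$ for $t\ge L$. Define scalar functions $u_k,v_k$ like $u,v$, with $\chi_k$ in place of $g$. They are bounded by $\delta_k^{\al-1}/\al$. Moreover, $u_k$ vanishes to the left of $J_k$ and $v_k$ vanishes to its right. We have $Vz=v+\sum_k\Delta_ke_k$, where
\[
 e_k(t)=\bigl[v_k(t)(V(t)-1)-\cos(\pi\al)u_k(t)V(t)\bigr]\Delta_kx_k .
\]
The function $e_k$ vanishes outside $(0,L)$, and \eqref{eq:off} gives $\norm{e_k(t)}\lesssim2^{-|n-k|}$ on $J_n$. So $m_k=\int e_k$ satisfies $\norm{m_k}\lesssim\delta_k$, and
\[
 w_k=(\chi_{k+1}-\chi_k)m_k
\]
is a $k$-molecule. Since $\int Vw_k=-\Delta_km_k$, the function $r_k=\Delta_ke_k+Vw_k$ is a $k$-molecule too. The finite sums $w=\sum w_k$ and $r=\sum r_k$ satisfy
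\[
 V(z+w)=v+r,\qquad\norm w_{L^2}\lesssim1 .
\]

\emph{Step 4: conclusion.} The quantity $M^2\norm{z(t)+w(t)}^2-\norm{v(t)+r(t)}^2$ is nonnegative for every $t$, and equals $\cot^2(\pi\al)\norm{u(t)}^2$ for $t>L$. Integrate over $\RR$. The leading terms cancel by \eqref{eq:equal}, so \eqref{eq:mol} yields
\[
 \cot^2(\pi\al)\int_L^\infty\norm{u(t)}^2\ud t
 \le2M^2|\langle z,w\rangle|+M^2\norm w_{L^2}^2+2|\langle v,r\rangle|\lesssim1+\Lambda .
\]
Hence $\norm{u(t)}^2\lesssim1+\Lambda$ for some $t\in[3L,4L]$. For this $t$ and $0<s<L$ we have $0\le(1-s/t)^{\al-1}-1\le1/2$. By \eqref{eq:theta}, $\norm{t^{1-\al}u(t)-\int g}\le\Lambda/2$. Therefore
\[
 \Bigl\|\sum_k\Delta_k^2x_k\Bigr\|=\Bigl\|\int g\Bigr\|\le c\sqrt{1+\Lambda}+\Lambda/2 .
\]
Taking the supremum over $(x_k)$ gives $\Lambda\le2c\sqrt{1+\Lambda}$, so $\Lambda$ is bounded independently of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lorentz}]
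Let $V_n=(1+2^nA)^{-1}$. Then $\norm{V_n}\le M_A$ and $\Delta_k=2^kAV_kV_{k+1}$, and
\[
 V_n\Delta_k=2^{k-n}(1-V_n)V_kV_{k+1},\qquad
 (1-V_n)\Delta_k=2^{n-k-1}V_n(1-V_k)(1-V_{k+1}).
\]
So \eqref{eq:off} holds with $B=(1+M_A)^3$. In case (i), Lemma~\ref{lem:key} gives \eqref{eq:LP}.

In case (ii) we use James' theorem \cite{James}: in a superreflexive space, for each $b$ there are $p>1$ and $c$ such that $\norm{\sum d_k}\le c(\sum\norm{d_k}^p)^{1/p}$ for all basic sequences $(d_k)$ with basis constant at most $b$. Given finitely many nonzero $\xi_k\in X^*$, put
\[
 d_k=(\Delta_k^*\xi_k,\ \norm{\xi_k}\epsilon_k)\in X^*\oplus_2\ell^2(\ZZ),
\]
where $(\epsilon_k)$ is the unit vector basis. For scalars $\beta_k$, \eqref{eq:off} gives
\[
 \Bigl\|\sum_{k\ge n}\beta_k\Delta_k^*\xi_k\Bigr\|
 \le\Bigl\|V_n^*\sum_k\beta_k\Delta_k^*\xi_k\Bigr\|+B\sum_k2^{-|n-k|}|\beta_k|\norm{\xi_k}
 \le(M_A+2B)\Bigl\|\sum_k\beta_kd_k\Bigr\| .
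\]
Thus the basis constant of $(d_k)$ is bounded in terms of $M_A$. The space $X^*\oplus_2\ell^2$ is superreflexive, so $\norm{\sum\Delta_k^*\xi_k}\lesssim(\sum\norm{\xi_k}^p)^{1/p}$. By duality and the uniform boundedness of the $\Delta_k$, \eqref{eq:LP} holds for $q\ge q_0:=p'$.

Now assume (a), and let $y(t)=CT(t)x$. Writing $CT(t)=C(t^{-1}+A)^{-1}(t^{-1}+A)T(t)$ shows that $\norm{CT(t)}\lesssim t^{-1/2}$. By analyticity $\norm{y'(t)}\lesssim t^{-3/2}\norm x$ as well, so
\[
 y(t)=\int_t^\infty(s-t)y''(s)\ud s .
\]
For $2^k\le s\le2^{k+1}$,
\[
 y''(s)=4^{-k}\,CT(s/2)\bigl[(1+2^kA)^2(1+2^{k+1}A)^2T(s/2)\bigr]\Delta_k^2x .
\]
The operator in brackets is bounded uniformly in $k$ and $s$. Hence $\norm{y''(s)}\lesssim2^{-5k/2}\norm{\Delta_k^2x}$, and
\[
 2^{n/2}\sup_{t\ge2^n}\norm{y(t)}\lesssim\sum_{k\ge n}2^{(n-k)/2}\norm{\Delta_k^2x}.
\]
Young's inequality on $\ell^q(\ZZ)$ and \eqref{eq:LP} give (b).

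The function $\sup_{s\ge t}\norm{y(s)}$ is a nonincreasing majorant of $\norm{y(t)}$, so (b) implies (c). Finally, (c) implies $L^{2,\infty}$--admissibility, and hence condition (b) of Theorem~\ref{thm:intervals}. That condition implies the Weiss condition on any Banach space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The example is of the type used in \cite{JZ,Haak}. We compute its bound by the method of Helson and Szeg\H o \cite{HS}. Let $\gamma=1-2/q$ and $w(s)=|1-e^{is}|^\gamma$. Let $X$ be the closed span of $e_n(s)=e^{ins}$, $n\ge0$, in $L^2((-\pi,\pi),w\ud s)$.

The function $h(s)=(1-e^{is})^\gamma$ belongs to the disc algebra and satisfies $|h|=w$ and $|\arg h|\le\pi\gamma/2$. Consequently
\[
 |w-\cos(\pi\gamma/2)h|\le\sin(\pi\gamma/2)\,w=\cos(\pi/q)\,w .
\]
If $a\in\operatorname{span}\{e_k:k>n\}$ and $b\in\operatorname{span}\{e_k:k\le n\}$, then $\int a\bar bh=0$. Hence $|\langle a,b\rangle|\le\cos(\pi/q)\norm a\norm b$, and so $\norm{a+b}\ge\sin(\pi/q)\norm b$. Thus $(e_n)$ is a Schauder basis whose partial sum projections satisfy $\norm{P_n}\le1/\sin(\pi/q)$.

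The multiplier $Ae_n=4^ne_n$ is invertible and sectorial of angle $0$ \cite[Section 9.1]{Haase}, so its semigroup is bounded analytic. Summation by parts gives
\[
 T(t)=\sum_{n\ge0}\bigl(e^{-4^nt}-e^{-4^{n+1}t}\bigr)P_n,\qquad
 \norm{T(t)}\le e^{-t}/\sin(\pi/q).
\]
The coordinate functionals are uniformly bounded. So $Ce_n=2^n$ defines a bounded functional on $D(A)$, and $\norm{CT(t)}\lesssim\sum_n2^ne^{-4^nt}\lesssim t^{-1/2}$. The Laplace transform then gives \eqref{eq:W}.

Let $x_N=\sum_{n<N}e_n$. From $|x_N(s)|\le\min\{N,\pi/|s|\}$ we get $\norm{x_N}\lesssim N^{(1-\gamma)/2}=N^{1/q}$. The output $CT(t)x_N$ is positive and decreasing, and is at least $t^{-1/2}/(2e)$ on $(4^{-N},1)$. Its $L^{2,r}(0,\tau)$ norm is therefore $\gtrsim N^{1/r}$ for large $N$. Admissibility forces $r\ge q$.
\end{proof}

\medskip

\noindent\textbf{Open problem:} The exponent $q_0$ in Theorem~\ref{thm:lorentz}(ii) comes from James' theorem, and we do not claim that it is optimal. The exact exponent in (i) rests on the identity \eqref{eq:equal}, which uses the Hilbert space structure. What is the best exponent, as a function of $M_A$, when $X=L^r$ with $1<r<\infty$ and $r\ne2$?

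\end{document}
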